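# Capacity of the Hopfield Memory with Random Reference Points: A Counterexample and a Corrected Formula

Claude

*Autonomous unpublished manuscript*

***Abstract*—**López-Rodríguez, Mérida-Casermeiro and Ortiz-de-Lazcano-Lobato stated a capacity formula for a Hopfield memory with $N$ neurons and $Q$ reference points. According to it, the number of storable patterns is at least proportional to $N$. We set out to simplify its proof and found that the formula is false. We keep their assumptions: independent uniform patterns and reference points, and an error defined as a decrease of energy when one given bit of a stored pattern is flipped. A single identity for the energy increment yields an explicit counterexample and a short proof of a corrected theorem. For a fixed error tolerance $p\in(0,1/2)$, with standard normal quantile $z$, the number of storable patterns is asymptotic to $|z|^{-1}\sqrt{NQ/(N+Q)}$ when $N$ and $Q$ both tend to infinity. For all $N\ge2$ and $Q\ge1$, it is at most $C_p\sqrt{\min(N,Q)}$.

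***Keywords*—**Associative memory, Crosstalk, Hopfield network, Reference points, Storage capacity.

## I. Introduction

Hopfield's network [1] stores bipolar patterns as local minima of an energy function. With $N$ neurons, it holds on the order of $N/\log N$ random patterns if exact recall is required [2]. It holds a number proportional to $N$ if each bit may be unstable with a small fixed probability [3].

To raise this limit, the authors of [4] shift every pattern by each of $Q$ reference points. They store the shifted copies using the similarity function and augmented patterns of the multivalued model [5]. Their main result, Theorem 2 of [4], is an explicit formula for the number of patterns per neuron. Its value exceeds a positive constant independent of $N$, and tends to infinity with $Q$.

**That theorem is false for the network and probability model of [4], so we do not give a simpler proof of it.** We refute it and prove a replacement. We know of no earlier correction.

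The cause is a bias in the weights. Two shifted components agree with probability $3/8$, so each pattern adds $-Q/4$ on average to the weight between two neurons. These contributions accumulate instead of cancelling.

This type of mechanism is known. The closest precedent is the work of Amit, Gutfreund and Sompolinsky [6], who found that the uncentered Hebb rule retrieves only a bounded number of biased patterns. The effect of centering on the signal-to-noise ratio is studied in [7], and that of correlations between weights in [8]. The separation into signal and crosstalk is also standard [3]. Our contribution is to compute the bias created by random reference points and to determine rigorously the capacity that results.

Sec. II recalls the model and the formula of [4]. Sec. III gives the identity for the energy increment, and Sec. IV the counterexample. Sec. V establishes the corrected capacity, and Sec. VI lists some open questions. The lemmas are proved in the Appendix. No result of [4] is used in our proofs.

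## II. The Model

### A. The Network

Let $N\ge2$, $Q\ge1$ and $K\ge1$, and put $n=N-1$. As in [4], the patterns $X^{(1)},\dots,X^{(K)}$ and the reference points $O^{(1)},\dots,O^{(Q)}$ are independent and uniform on $\{-1,1\}^N$.

Let $f(a,b)=1$ if $a=b$, and $f(a,b)=-1$ otherwise. A state $x\in\{-1,1\}^N$ has the augmented shifts
$$x^{[q]}=\big(x_1-O^{(q)}_1,\dots,x_N-O^{(q)}_N,-2,0,2\big).$$
For $1\le i,j\le N+3$, set
$$F_{ij}(x)=\sum_{q=1}^Q f\big(x^{[q]}_i,x^{[q]}_j\big),\qquad w_{ij}=\sum_{k=1}^K F_{ij}(X^{(k)}).$$
The energy is $E(x)=-\frac12\sum_{i,j}w_{ij}F_{ij}(x)$. These are equations (9)–(11) of [4].

### B. The Capacity

Let $V=X^{(1)}$, let $V'$ be $V$ with its first bit flipped, and let $D=E(V')-E(V)$. The error probability of [4] is $P(D<0)$.

Fix a tolerance $p\in(0,1/2)$ and let $z=\Phi^{-1}(p)$, where $\Phi$ is the standard normal distribution function. Define
$$K^*=\sup\{K:P(D<0)\le p\},\qquad \alpha=K^*/N,$$
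with $K^*=0$ if the set is empty. Theorem 2 of [4] asserts that $\alpha$ equals
$$\alpha_0=\frac{T^2/z^2+U}{3Q^2N(N+2)},\tag{1}$$
where
$$T=-\frac{Q(24N+9Q+31)}{16},\qquad U=\frac{3Q}{256}\big[Q(86N+187)+106N+389\big].$$
It is derived there for $N\ge30$ and $Q\ge4$. Since $|T|>\frac32Q(N+1)$ and $U>0$, we always have
$$\alpha_0>\frac{3}{4z^2}.\tag{2}$$

### C. Probabilistic Tools

We write $\mathbb E$ for expectation and $\|\cdot\|$ for the $L^2$ norm. The letter $C$ and the symbol $O(\cdot)$ involve absolute constants, and a subscript $p$ allows dependence on $p$. Besides Chebyshev's inequality, we use two classical results [9].

1) *Cantelli's inequality.* If $\xi$ has mean $\mu<0$ and variance $\sigma^2$, then $P(\xi<0)\ge\mu^2/(\mu^2+\sigma^2)$.

2) *The Berry–Esseen inequality.* If the $\xi_i$ are independent and centered, $|\xi_i|\le b$, and $\sum_i\mathbb E\xi_i^2=\sigma^2>0$, then
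$$\sup_x\Big|P\Big(\sum_i\xi_i\le\sigma x\Big)-\Phi(x)\Big|\le Cb/\sigma.$$

## III. The Energy Increment

The matrices $F$ and $w$ are symmetric, $F_{11}$ is constant, and flipping the first bit affects only row and column 1 of $F$. Hence
$$D=\sum_{k=1}^K\sum_{j=2}^{N+3}D_{kj},\qquad D_{kj}=F_{1j}(X^{(k)})\big[F_{1j}(V)-F_{1j}(V')\big],\tag{3}$$
and $|D_{kj}|\le2Q^2$.

The reference points enter (3) only through the averages
$$m_j=\frac1Q\sum_qO^{(q)}_j,\qquad c_j=\frac1Q\sum_qO^{(q)}_1O^{(q)}_j.$$
Write $m=m_1$ and, for $2\le j\le N$,
$$a_j=1+3c_j,\quad b_j=m-m_j,\quad e_j=1-c_j,\quad u_j=a_jV_j+b_j.$$
Then $|a_j|\le4$ and $|b_j|,|e_j|\le2$. Also $|u_j|\le 4$, by (12) in the Appendix. From now on, sums over $j$ without limits run from $2$ to $N$.

**Lemma 1.** Define
$$\gamma=8(1+3m^2)+\sum_jb_ju_j,\qquad \Delta=\sum_je_ju_j,$$
$$Y_k=\gamma X^{(k)}_1+\sum_ju_j\big(a_jX^{(k)}_1-b_j\big)X^{(k)}_j.$$
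Then pattern $k$ contributes $\sum_{j=2}^{N+3}D_{kj}=\frac{Q^2}{8}V_1(Y_k-\Delta)$, so that
$$\frac{8D}{Q^2}=V_1Y_1+V_1\sum_{k=2}^KY_k-KV_1\Delta.\tag{4}$$

The terms of (4) are the signal, the centered crosstalk, and a bias common to all $K$ patterns. Let $\mathcal G$ be the $\sigma$-field generated by $V_1,O^{(1)}_1,\dots,O^{(Q)}_1$.

**Lemma 2.**

1) The vector $(Y_2,\dots,Y_K,\Delta)$ is independent of $V_1$. Given $V$ and the reference points, $Y_2,\dots,Y_K$ are independent and identically distributed, with mean $0$ and variance
$$v^2=\gamma^2+\sum_ju_j^2(a_j^2+b_j^2).$$

2) Given $\mathcal G$, the triples $(V_j,m_j,c_j)$, $2\le j\le N$, are independent and identically distributed, and
$$\mathbb E(e_ju_j\mid\mathcal G)=\Big(1+\frac1Q\Big)m,\qquad \mathbb E(b_ju_j\mid\mathcal G)=m^2+\frac1Q.$$

In particular, the total contribution $\Xi$ of patterns $2,\dots,K$ to $D$ satisfies
$$\mathbb E(\Xi\mid\mathcal G)=-\frac{Q^2}{8}(K-1)\,n\Big(1+\frac1Q\Big)V_1m.\tag{5}$$

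## IV. A Counterexample

**Theorem 1.** If $Q=4$, $N\ge10^4$ and $K\ge1000$, then $P(D<0)>1/6$.

*Proof.* Condition on $\mathcal G$ and put $\tilde D=D/(Q^2K(N+2))$. The term $D_{kj}$ depends only on $X^{(k)}_1$ and, when $j\le N$, on $X^{(k)}_j$, $V_j$ and the $O^{(q)}_j$. So $D_{kj}$ and $D_{k'j'}$ are conditionally independent whenever $k\ne k'$ and $j\ne j'$.

There remain $K(N+2)(K+N+1)$ ordered pairs of terms, each with covariance at most $4Q^4$. Therefore
$$\operatorname{Var}(\tilde D\mid\mathcal G)\le\frac4N+\frac4K\le0.0044.$$

The event $V_1m\ge1/2$ has probability $5/16$. The first pattern contributes at most $2/K$ to $\tilde D$, so on this event (5) gives
$$\mathbb E(\tilde D\mid\mathcal G)\le\frac2K-\frac5{64}\cdot\frac{K-1}{K}\cdot\frac{N-1}{N+2}<-0.076.$$
By Cantelli's inequality,
$$P(D<0)\ge\frac5{16}\cdot\frac{0.076^2}{0.076^2+0.0044}>\frac16.\qquad\blacksquare$$

Thus, for $Q=4$ and $p\le1/6$, fewer than $1000$ patterns can be stored, however large $N\ge10^4$ is. In contrast, by (2), formula (1) allows more than $0.138N$ patterns at $p=0.01$ and more than $0.277N$ at $p=0.05$.

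The faulty step in [4] is its Lemma 3, which takes $D$ to be Gaussian with mean $-T$ and variance $\sigma^2=3Q^2K(N+2)-U$. If this is granted, (1) follows by solving $T/\sigma=z$ for $K$. However, that variance is obtained by adding the variances of dependent terms. In particular, $\Xi$ is assigned the variance $3Q^2(N+2)(K-1)$, whereas (5) and $\mathbb Em^2=1/Q$ give
$$\operatorname{Var}\Xi\ge\frac{Q(Q+1)^2}{64}(N-1)^2(K-1)^2.$$
The true variance is quadratic in $K$.

## V. Capacity of the Network

When $N$ and $Q$ are large, the signal in (4) is close to $n$ and $\Delta$ is close to $\sum_j(m+V_j)$. Accordingly, define
$$\rho=\Big(\frac1Q+\frac1n\Big)^{-1/2},\qquad W=\rho\,V_1\Big(\frac1Q\sum_qO^{(q)}_1+\frac1n\sum_jV_j\Big).$$
Note that $\frac12\le\frac12\min(n,Q)\le\rho^2\le\min(n,Q)$.

The $Q+n$ signs $V_1O^{(q)}_1$ and $V_1V_j$ are independent and uniform. Hence $W$ is a sum of independent centered terms, each bounded by $1/\rho$, with total variance $1$. The Berry–Esseen inequality gives
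$$\sup_x|P(W\le x)-\Phi(x)|\le C/\rho.\tag{6}$$

**Lemma 3.** With $t=K/\rho$,
$$\frac{8D}{nQ^2}=1-tW+R,\qquad\text{where }\ \|R\|\le\frac{C(1+t)}{\sqrt\rho}.$$

This leads to the replacement for Theorem 2 of [4].

**Theorem 2.** For all $N\ge2$, $Q\ge1$ and $K\ge1$,
$$\big|P(D<0)-\Phi(-\rho/K)\big|\le C\rho^{-1/3}.\tag{7}$$
Consequently, for fixed $p\in(0,1/2)$ and as $\min(N,Q)\to\infty$,
$$K^*=\frac{\rho}{|z|}\big(1+O_p(\rho^{-1/3})\big),\qquad \alpha\sim\frac1{|z|}\sqrt{\frac{Q}{N(N+Q)}}.\tag{8}$$

*Proof.* Put $\varepsilon=\rho^{-1/3}$ and $s=1/t=\rho/K$. We may assume $\varepsilon\le1/2$, since otherwise (7) holds with $C=2$.

By Lemma 3 and Chebyshev's inequality, $|R|<\varepsilon(1+t)$ outside an event of probability at most $C/(\rho\varepsilon^2)=C\varepsilon$. Outside that event,
$$W>s+\varepsilon(1+s)\ \Longrightarrow\ D<0\ \Longrightarrow\ W>s-\varepsilon(1+s).$$
Every point of the interval with endpoints $s\pm\varepsilon(1+s)$ is at least $(s-1)/2$. The Gaussian measure of this interval is therefore at most
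$$\varepsilon(1+s)\exp\big(-\max(s-1,0)^2/8\big)\le C\varepsilon.$$
Together with (6), this proves (7).

Let $\delta$ be the right side of (7). For large $\rho$ we have $\delta<\min(p,\frac12-p)$. Then $P(D<0)\le p$ for every $K\le\rho/|\Phi^{-1}(p-\delta)|$, and $P(D<0)>p$ for every $K>\rho/|\Phi^{-1}(p+\delta)|$. Since $\Phi^{-1}$ is smooth near $p$, (8) follows. $\blacksquare$

Two corollaries complete the comparison with [4]. The first also covers bounded $N$ or bounded $Q$, and is proved in the Appendix.

**Corollary 1.** For every $p\in(0,1/2)$ there is a constant $C_p$ such that, for all $N\ge2$ and $Q\ge1$,
$$K^*\le C_p\sqrt{\min(N,Q)}.$$

**Corollary 2.** Fix $p\in(0,1/2)$. Then $\alpha/\alpha_0\to0$ as $N\to\infty$, uniformly in $Q$. The same limit holds as $Q\to\infty$, for each fixed $N\ge2$.

Indeed, Corollary 1 gives $\alpha\le C_p/\sqrt N$. The first assertion then follows from (2), and the second from the fact that (1) tends to infinity with $Q$.

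So (1) also fails as an asymptotic approximation, and the positive lower bound on $\alpha$ stated in Corollary 2 of [4] does not exist. The claim that more reference points help survives in a limited form: the leading term of (8) increases with $Q$, but it never gives more than $\sqrt N/|z|$ patterns.

## VI. Conclusions and Future Work

For independent uniform patterns and reference points, the capacity formula of [4] must be replaced by (8) when $N$ and $Q$ are large. Under the same one-bit test, the ordinary Hopfield memory stores about $N/z^2$ patterns [3]. Random reference points therefore reduce the capacity of a large network.

The following questions are not settled here:

1) Determine the exact value of $K^*$ when $N$ or $Q$ stays bounded. In that range we give only upper bounds.
2) Analyze reference points chosen by design, for which Lemma 1 still holds.
3) Find the capacity after the conditional means of the weights have been subtracted, in the spirit of [6], [7].

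## Appendix

**Proof of Lemma 1.**

For signs $x,y,o,o'\in\{-1,1\}$,
$$4f(x-o,\,y-o')=(1+3oo')xy+(o-o')(x-y)-(1-oo').\tag{9}$$
If $o=o'$, both sides equal $4xy$. If $o=-o'$, then $x-o=y-o'$ holds exactly when $x=o$ and $y=o'$, and both sides equal $2(1+xo)(1+yo')-4$.

Subtracting from (9) the same identity with $-x$ in place of $x$ gives
$$f(x-o,\,y-o')-f(-x-o,\,y-o')=\frac x2\big[(1+3oo')y+o-o'\big].\tag{10}$$

For $2\le j\le N$, sum (9) and (10) over the reference points:
$$F_{1j}(x)=\frac Q4\big[a_jx_1x_j+b_j(x_1-x_j)-e_j\big],\tag{11}$$
$$F_{1j}(V)-F_{1j}(V')=\frac Q2V_1u_j.\tag{12}$$
Their product at $x=X^{(k)}$ is $D_{kj}$.

For the three appended components, note that for $y,y'\in\{-2,0,2\}$,
$$\sum_{r\in\{-2,0,2\}}f(y,r)f(y',r)=1+2f(y,y').$$
Combining this with (10), we get
$$\sum_{j=N+1}^{N+3}D_{kj}=V_1\sum_{q,q'}\Big[\big(1+3O_1^{(q)}O_1^{(q')}\big)X_1^{(k)}+O_1^{(q)}-O_1^{(q')}\Big]=Q^2(1+3m^2)V_1X_1^{(k)}.$$
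Adding the terms with $2\le j\le N$ gives $\frac{Q^2}8V_1(Y_k-\Delta)$. $\blacksquare$

**Proof of Lemma 2.**

1) The variable $V_1$ does not occur in $Y_2,\dots,Y_K$ or $\Delta$. Once $V$ and the reference points are fixed, $Y_k$ is, for each $k\ge2$, the same function of the independent pattern $X^{(k)}$. It is a linear combination of the centered orthonormal variables $X_1^{(k)}$, $X_1^{(k)}X_j^{(k)}$ and $X_j^{(k)}$, with coefficients $\gamma$, $u_ja_j$ and $-u_jb_j$.

2) Given $\mathcal G$, each triple is the same function of the independent signs $V_j,O_j^{(1)},\dots,O_j^{(Q)}$. The sign $V_j$ is centered and independent of $(m_j,c_j)$. The variables $m_j$ and $c_j$ have conditional mean $0$, variance $1/Q$ and covariance $m/Q$. Therefore
$$\mathbb E(e_ju_j\mid\mathcal G)=\mathbb E\big((1-c_j)(m-m_j)\mid\mathcal G\big)=m+m/Q,$$
$$\mathbb E(b_ju_j\mid\mathcal G)=\mathbb E\big((m-m_j)^2\mid\mathcal G\big)=m^2+1/Q.\qquad\blacksquare$$

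**Proof of Lemma 3.**

The variables $m$, $m_j$ and $c_j$ have norm $Q^{-1/2}\le1/\rho$. Hence $a_j-1$, $e_j-1$, $b_j$ and $u_j-V_j$ are bounded and have norm $O(1/\rho)$. Since $\rho\le\sqrt n$, it follows that $\|\gamma\|=O(n/\rho)$. We estimate the three terms of (4).

1) *Signal.* We have
$$V_1Y_1=\gamma+\sum_j(a_j+b_jV_j)(a_j-b_jV_1).$$
Each summand differs from $1$ by $O(1/\rho)$ in norm, so $\|V_1Y_1-n\|=O(n/\rho)$.

2) *Crosstalk.* By Lemma 2,
$$\Big\|\sum_{k\ge2}Y_k\Big\|^2=(K-1)\,\mathbb Ev^2\le K\big(\|\gamma\|^2+Cn\big)=O(Kn^2/\rho^2).$$

3) *Bias.* Put $r_j=e_ju_j-V_j-m$, so that $V_1\Delta=nW/\rho+V_1\sum_jr_j$ and $\|r_j\|=O(1/\rho)$. By Lemma 2, the $r_j$ are independent given $\mathcal G$, with conditional mean $m/Q$. Thus
$$\Big\|\sum_jr_j\Big\|\le\frac nQ+\frac{C\sqrt n}{\rho}=O(n/\rho^2).$$

Dividing (4) by $n$, we conclude that
$$\|R\|\le C\Big(\frac{\sqrt K}{\rho}+\frac K{\rho^2}\Big)=C\Big(\frac{\sqrt t}{\sqrt\rho}+\frac t\rho\Big).$$
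Since $\rho^2\ge1/2$, this is $O\big((1+t)/\sqrt\rho\big)$. $\blacksquare$

**Proof of Corollary 1.**

By Theorem 2, there is an $L=L(p)$ such that the bound holds when $\min(n,Q)>L$. It remains to bound $K^*$ in terms of $p$ alone when $\min(n,Q)\le L$.

Let $K\ge2$ and $Z=\sum_{k\ge2}(Y_k-\Delta)$. By (3) and Lemma 1, $|Y_k-\Delta|\le16(N+2)\le64n$ for every $k$. As $V_1$ is a uniform sign independent of $Z$,
$$P(D<0)\ge P(V_1Z<-64n)=\tfrac12P(|Z|>64n).$$

Now condition on $V$ and the reference points. Then $\Delta$ is fixed, and $|Y_k|\le72n$ because $|\Delta|\le8n$. By Lemma 2 and the Berry–Esseen inequality, the conditional probability that $|Z|\le64n$ is at most $Cn/(v\sqrt{K-1})$ whenever $v>0$. Hence, for every $\eta>0$,
$$P(D<0)\ge\frac12-\frac12P(v<\eta n)-\frac C{\eta\sqrt{K-1}}.\tag{13}$$

Put $\theta=\frac12-p$ and $n_0=\max(L,256L^2/\theta)$. We find $\eta=\eta(p)>0$ with $P(v<\eta n)\le\theta$, by taking the smaller of the values from two cases.

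1) Suppose $n\le n_0$. The Cauchy–Schwarz inequality gives
$$8\le\gamma-\sum_jb_ju_j\le\sqrt N\,v.$$
So $\eta=8(n_0+1)^{-3/2}$ works.

2) Suppose $n>n_0$, so that $Q\le L$. By Lemma 2, given $\mathcal G$, the variable $\gamma$ has mean at least $n/Q$ and variance at most $64n$. Since $v\ge\gamma$, Chebyshev's inequality gives
$$P\Big(v<\frac n{2Q}\Big)\le\frac{256Q^2}{n}\le\theta.$$
So $\eta=1/(2L)$ works.

With this $\eta$, the right side of (13) is at least $p+\theta/2-C/(\eta\sqrt{K-1})$. This exceeds $p$ for all $K$ beyond a bound depending only on $p$. $\blacksquare$
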